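# Optimal Control of Reinforcement Learning Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

An RL task places a reward, a transition-based discount and an interest function on top of a Markov decision process. Its control objective is the interest-weighted value under the policy's own state distribution. For constant discount and interest this is average reward, but no general solution has been known. In this work, we solve the general problem. Over stationary policies it is NP-hard to approximate, even when episodes last at most two steps. Over all policies it is tractable, because an optimal agent needs only one statistic of its history: the followon trace of emphatic TD. We give a Bellman optimality equation and a polynomial-time approximation scheme. We then determine, up to logarithmic factors, the memory and the experience that control requires. For horizon $H$, an agent with $m$ memory states loses $\min\{H/m,H^2/m^2\}$ in the worst case, whatever the size of the environment. With $S$ states, $A$ actions and diameter $D$, the minimax regret for large $T$ is $H\sqrt{(H+D)SAT}$.

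## 1 Introduction

A reinforcement learning problem consists of an environment and an objective. The RL task formalism of White (2017) keeps the two apart. It describes the objective by a reward, a discount that may depend on the transition, and an interest in each state. Episodic problems, continuing problems, options and general value functions then differ only in these three functions.

The theory that accompanies this formalism concerns prediction. For control, White (2017, Appendices B and C) scores a policy by its value averaged over its own stationary distribution. With a constant discount, this score is a multiple of the average reward (Singh et al., 1994), a fact often used to argue that discounting has no role in continuing control (Sutton and Barto, 2018, Section 10.4; Naik et al., 2019). White observes that transition-based discounts escape this argument. That leaves an objective with no optimality equation and no solution method. Later work derived policy gradients for stationary policies, under a fixed state weighting (Imani et al., 2018) and a policy-dependent one (Zhang et al., 2019). To our knowledge, no algorithm has been shown to find a near-optimal policy for it.

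In this work, we solve this control problem, in two parts. First, we show that its difficulty depends on what the policy may remember. The best stationary policy can be far from optimal, and is NP-hard to approximate. However, every RL task is an average-reward problem on the state extended by one scalar. That scalar is the followon trace, which Sutton et al. (2016) introduced to stabilize off-policy prediction. Second, we prove upper and lower bounds, matching up to logarithms, on the memory needed to act well and the experience needed to learn.

Accumulated weights have been used as extra state elsewhere: in recursive contracts (Marcet and Marimon, 2019), for partial expectations in verification (Piribauer and Baier, 2019), and for combining objectives with different discounts (Pitis, 2023). Our optimality equation is in that tradition. The main new technique is in the memory bound, where a continuous trace must be rounded on every step, to a grid that changes with the state.

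## 2 Control problem formulation

The environment is a finite MDP $(\mathcal S,\mathcal A,\Pr)$ with $S$ states and $A$ actions. An **RL task** consists of

1. a reward $r:\mathcal S\times\mathcal A\times\mathcal S\to[-1,1]$;
2. a discount $\gamma:\mathcal S\times\mathcal A\times\mathcal S\to[0,1]$;
3. an interest $i:\mathcal S\to[0,1]$.

Along a trajectory, write $R_{t+1}=r(s_t,a_t,s_{t+1})$, $\gamma_{t+1}=\gamma(s_t,a_t,s_{t+1})$ and $i_t=i(s_t)$. Let $\Gamma_{u,t}=\gamma_{u+1}\cdots\gamma_t$, with $\Gamma_{t,t}=1$. The return is $G_u=\sum_{t\ge u}\Gamma_{u,t}R_{t+1}$. Policies may be randomized and history-dependent, unless we call them stationary. We make two assumptions.

**A1.** Any state can be reached from any other in at most $D$ expected steps, under a suitable policy.

**A2.** For every policy and start state, $\mathbb E\sum_{t\ge0}\Gamma_{0,t}\le H$.

Assumption A2 holds for any discount bounded by $1-1/H$, including hard and soft terminations. It also holds for undiscounted episodes whose expected remaining length is always at most $H$.

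The objective is

$$
J(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}i_tG_t,\qquad J^*=\sup_\pi J(\pi).
$$

For a stationary policy with a unique stationary distribution $d_\pi$, this is $\sum_s d_\pi(s)i(s)v_\pi(s)$.

### 2.1 Unifying RL tasks and average reward

The followon trace is

$$
F_0=i_0,\qquad F_{t+1}=\gamma_{t+1}F_t+i_{t+1}.
$$

Thus $F_t=\sum_{u\le t}i_u\Gamma_{u,t}$ is the total weight that the returns begun so far place on the next reward. For a process $X_t$, write $\operatorname{avg}(X)=\limsup_T\frac1T\sum_{t<T}\mathbb EX_t$. Let $H'=\lceil 2H\rceil\le 3H$.

**Lemma 1.** *The following hold under any policy.*

*(a) Let $X_t,b_t\ge0$ be integrable and known at time $t$. Suppose that, given the past and $(a_t,s_{t+1})$, the mean of $X_{t+1}$ is at most $\gamma_{t+1}X_t+b_{t+1}$. Then $\operatorname{avg}(X)\le H\operatorname{avg}(b)$.*

*(b) $\mathbb E\,\Gamma_{u,t}\le2^{-\lfloor (t-u)/H'\rfloor}$. Hence $\mathbb EF_t\le6H$ and $\mathbb EF_t^2\le(11H)^2$.*

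*(c) $\big|\mathbb E\sum_{t<T}i_tG_t-\mathbb E\sum_{t<T}F_tR_{t+1}\big|\le6H^2$.*

*Proof.* (a) Let $\tau(s)\le H$ be the supremum over policies of the expectation in A2, starting from $s$. For every action,

$$
\tau(s)\ge1+\mathbb E[\gamma(s,a,s')\tau(s')\mid s,a]. \tag{1}
$$

Therefore $\mathbb E[\tau(s_{t+1})X_{t+1}]\le\mathbb E[\tau(s_t)X_t]-\mathbb EX_t+H\,\mathbb Eb_{t+1}$. Summing over $t$ gives the claim.

(b) The products $\Gamma_{u,t}$ are nonincreasing in $t$. By A2, the mean of $\Gamma_{u,u+H'}$ given the past is then at most $H/(H'+1)\le1/2$. Apply this to consecutive blocks. It follows that $\mathbb EF_t\le2H'$ and, by Minkowski's inequality, $(\mathbb EF_t^2)^{1/2}\le H'\sum_{k\ge0}2^{-k/2}\le11H$.

(c) Exchanging the order of summation, the two sums differ by $\gamma_TF_{T-1}G_T$. Now use A2 and (b). ∎

So $J$ is the long-run average of $F_tR_{t+1}$. With constant discount and interest, $F_t$ converges to a constant, and we recover the classical equivalence. In general $F_t$ depends on the path, and an agent can benefit from knowing it.

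## 3 Demonstration in a graph domain

Take a connected graph without loops. The MDP has a state for each vertex $x$, and states $(x,0)$ and $(x,1)$. The interest is one everywhere.

- At $x$, action $a\in\{0,1\}$ leads to $(x,a)$, with reward $a$ and discount $0$.
- At $(x,a)$, either action leads to a uniformly random neighbor of $x$, with reward $1-a$ and discount $1-a$.

This is an undiscounted episodic task with $H=2$. If $a$ and $a'$ are the choices at consecutive vertices, the returns from $x$ and $(x,a)$ add up to $1+(1-a)a'$. Hence $J=\frac12+\frac12\nu$, where $\nu$ is the frequency of the pattern $01$ among the choices.

Always choosing $1$ maximizes $v_\pi(s)$ in every state, so it is the policy that value iteration finds. It has $J=1/2$, the worst possible. The optimal policy alternates and has $J=3/4$. At a vertex, the trace equals $2-a$ for the previous choice $a$, so it holds the bit that this policy needs.

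**Theorem 1.** *Unless P = NP, no polynomial-time algorithm finds a stationary policy within $1/150$ of the best stationary policy. This holds even for $H=2$, uniform interest, and rewards and discounts in $\{0,1\}$.*

*Proof.* The walk on the graph does not depend on the policy, and it uses all directed edges equally often. A stationary policy therefore has $J=\frac12+\frac14\operatorname{cut}(\pi)$. Here $\operatorname{cut}(\pi)$ is the expected fraction of edges cut when each vertex $x$ is independently labeled $1$ with probability $\pi(x,1)$.

The maximum of $\operatorname{cut}(\pi)$ is the maximum cut fraction, which is at least $1/2$. An additive error of $1/150$ in $J$ thus approximates Max-Cut within the factor $1-8/150>16/17$. Achieving any constant factor above $16/17$ is NP-hard (Håstad, 2001). ∎

## 4 Objectives and algorithms

We now let the policy depend on the trace. In one-step expectations, $s'\sim\Pr(s,a,\cdot)$, and $r$ and $\gamma$ are evaluated at $(s,a,s')$.

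**Theorem 2.** *The value $J^*$ does not depend on the start state. There is a function $h:\mathcal S\times[0,\infty)\to\mathbb R$, convex and $H$-Lipschitz in its second argument, such that $|h(s,f)|\le2HD+Hf$ and*

$$
J^*+h(s,f)=\max_a\ \mathbb E\big[fr+h(s',\gamma f+i(s'))\mid s,a\big]. \tag{2}
$$

*Any policy $\pi^*$ that takes a maximizing action at $(s_t,F_t)$ is optimal.*

*Proof.* For $\beta<1$, let $W_\beta(s,f)$ be the supremum of $\mathbb E\sum_t\beta^tF_tR_{t+1}$ when $s_0=s$ and the trace starts at $F_0=f$. For a fixed policy this expectation is affine in $f$, with slope in $[-H,H]$ and intercept at most $H/(1-\beta)$ in absolute value. So $W_\beta$ is convex and $H$-Lipschitz in $f$.

Let $s^*$ maximize $W_\beta(\cdot,0)$. From $s$, walk to $s^*$ in a time $\sigma$ with $\mathbb E\sigma\le D$, and then act near-optimally for $(s^*,0)$. The interest collected at times $1,\dots,\sigma$ contributes at least $-HD$. Since $1-\beta^\sigma\le(1-\beta)\sigma$,

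$$
W_\beta(s,0)\ge\mathbb E[\beta^\sigma]\,W_\beta(s^*,0)-HD\ge W_\beta(s^*,0)-2HD.
$$

Put $h_\beta=W_\beta-W_\beta(s^*,0)$ and $g_\beta=(1-\beta)W_\beta(s^*,0)\in[-H,H]$. Conditioning on the first step gives

$$
g_\beta+h_\beta(s,f)=\max_a\mathbb E[fr+\beta h_\beta(s',\gamma f+i(s'))\mid s,a].
$$

By the Arzelà–Ascoli theorem, $(g_\beta,h_\beta)$ converges along some sequence $\beta\to1$. The limit $(g,h)$ satisfies the stated bounds, and solves (2) with $g$ in place of $J^*$.

For any policy, summing this equation along the trajectory gives

$$
\mathbb E\sum_{t<T}F_tR_{t+1}\le Tg+h(s_0,F_0)-\mathbb Eh(s_T,F_T),
$$

with equality for $\pi^*$. The last term is bounded by Lemma 1(b). Lemma 1(c) now gives $J(\pi^*)=g=J^*$. ∎

To obtain an algorithm, we replace the trace by a randomized counter, in the spirit of Morris (1978). Fix a cap $\Phi>1$. A **rounded trace** starts at $\hat F_0=0$. After each transition it computes

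$$
Y_{t+1}=\min\{\Phi,\ \gamma_{t+1}\hat F_t+i_{t+1}\}
$$

and draws $\hat F_{t+1}\in[0,\Phi]$ with conditional mean $Y_{t+1}$. Let $c_{t+1}=\gamma_{t+1}\hat F_t+i_{t+1}-Y_{t+1}$ be the overflow. Then

$$
\hat F_t=F_t+M_t-C_t, \tag{3}
$$

where $M_0=0$, $C_0=i_0$, and

$$
M_{t+1}=\gamma_{t+1}M_t+\hat F_{t+1}-Y_{t+1},\qquad C_{t+1}=\gamma_{t+1}C_t+c_{t+1}.
$$

**Lemma 2.** *Under any policy, including one that observes $\hat F$,*

$$
\operatorname{avg}(Y)\le H,\qquad \operatorname{avg}|Y_{t+1}-\hat F_t|\le2,\qquad \operatorname{avg}(C)\le H\operatorname{avg}(c)\le\frac{H^2}{\Phi-1}.
$$

*Proof.* Lemma 1(a) gives $\operatorname{avg}(Y)=\operatorname{avg}(\hat F)\le H$. The increment $z_t=Y_{t+1}-\hat F_t$ is at most $1$, so $|z_t|\le2-z_t$, and $\sum_{t<T}\mathbb Ez_t=\mathbb E\hat F_T\ge0$. Finally, $c_{t+1}\le\mathbf 1\{\hat F_t>\Phi-1\}\le\hat F_t/(\Phi-1)$, and Lemma 1(a) applies to $C$. ∎

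**Theorem 3.** *For each $\epsilon\in(0,1)$ there is a rounded trace with $O(\epsilon^{-3})$ values such that, for every policy, the average reward in the finite MDP with states $(s,\hat f)$ and reward $\hat fr$ is within $\epsilon H$ of $J$. Consequently, a policy with $J\ge J^*-2\epsilon H$ can be computed in time polynomial in $1/\epsilon$ and the bit length of the input.*

*Proof.* Let $\Delta=\epsilon^2H/8$, and let $\Phi$ be the least multiple of $\Delta$ that is at least $1+2H/\epsilon$. Round $Y_{t+1}$ without bias to the two neighboring multiples of $\Delta$.

Because $\hat F_t$ is itself a multiple of $\Delta$, the variance of this rounding is at most $\Delta|Y_{t+1}-\hat F_t|$. Lemmas 1(a) and 2 give $\operatorname{avg}(M^2)\le2H\Delta=(\epsilon H/2)^2$ and $\operatorname{avg}(C)\le\epsilon H/2$. By (3), $\operatorname{avg}|\hat F-F|\le\epsilon H$, and Lemma 1(c) gives the first claim. An average-reward optimal policy for a finite MDP can be found by linear programming (Puterman, 1994, Section 9.3). ∎

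The counter needs no model of the environment, and its size does not depend on $H$, which may be exponential in the input length.

## 5 Theoretical properties of control

### 5.1 Memory bound

An **$m$-state controller** has a memory $n_t\in\{1,\dots,m\}$. It draws $a_t$ from a distribution that depends on $(s_t,n_t)$, and $n_{t+1}$ from one that depends on $(s_t,n_t,a_t,s_{t+1})$. Let $\operatorname{gap}(m,H)$ be the worst-case difference between $J^*$ and the supremum of $J$ over $m$-state controllers. The worst case is over all finite MDPs and tasks satisfying A1, for any $D$, and A2.

To spend memory well, a controller should resolve the trace finely only where its decisions are sensitive to it. These regions change with the state, and each change of grid appears to force a new rounding error. We first show that, for nested grids, the total error is controlled by the movement of the trace, however often the grid changes.

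A dyadic interval of level $j$ is one of the $2^j$ equal closed pieces of $[0,\Phi]$.

**Lemma 3.** *Suppose that on each step a rounded trace selects, in any way, a dyadic interval $[l,u]\ni Y_t$ of level $j\le L$, and rounds without bias to its endpoints. Let $d_t=\min\{Y_t-l,u-Y_t\}$ if $j<L$, and $d_t=0$ if $j=L$. Then $\operatorname{avg}(d)\le2L$.*

*Proof.* Consider the truncated Takagi function

$$
\Psi(y)=\sum_{k=0}^{L-1}\operatorname{dist}(y,\Phi2^{-k}\mathbb Z),
$$

which is bounded and $L$-Lipschitz. On an interval of level $j$, the terms with $k<j$ are affine, so unbiased rounding preserves their mean. The terms with $k\ge j$ vanish at both endpoints. If $j<L$, the term $k=j$ equals $d_t$ at $Y_t$. Therefore

$$
\mathbb Ed_{t+1}\le\mathbb E[\Psi(Y_{t+1})-\Psi(\hat F_{t+1})]\le\mathbb E[\Psi(\hat F_t)-\Psi(\hat F_{t+1})]+L\,\mathbb E|Y_{t+1}-\hat F_t|.
$$

Average over $t$ and use Lemma 2. ∎

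**Theorem 4.** *Let $H\ge6$, $m\ge1$ and $\theta=\min\{H/m,\ H^2/m^2\}$. Then, with absolute constants,*

$$
\Omega(\theta)\le\operatorname{gap}(m,H)\le O\big(\theta\log^2(Hm)\big).
$$

Equivalently, an error of $\epsilon H$ requires $\tilde\Theta(\min\{1/\epsilon,\sqrt{H/\epsilon}\})$ memory states. We prove the upper bound here and the lower bound in Appendix A. As in point-based methods for partially observable problems (Lovejoy, 1991; Pineau et al., 2003), we represent memory states by affine value functions. The grid must suit the controller's own values, which in turn depend on the grid. We resolve this with a fixed point.

*Proof of the upper bound.* Fix an integer $k\ge1$ and $\beta\in(0,1)$. Let $\Phi=1+Hk^2$ and $L=\lceil\log_2(\Phi k^2)\rceil$. Let $\mathcal G$ be the set of multiples of $\Phi2^{-L}$ in $[0,\Phi]$.

Consider families of affine functions $\ell_{s,f}(F)=b(s,f)+V(s,f)F$, indexed by $s\in\mathcal S$ and $f\in\mathcal G$, such that

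$$
|V(s,f)|\le\tau(s),\qquad |b(s,f)|\le\frac H{1-\beta},\qquad \ell_{s,f}(f)\ge\ell_{s,g}(f)\quad\text{for all }g\in\mathcal G. \tag{4}
$$

These families form a nonempty compact convex set $\mathcal K$. Adding the last inequality to its version with $f$ and $g$ exchanged shows that $V(s,\cdot)$ is nondecreasing.

**Part 1: the rounding rule.** Given $\ell\in\mathcal K$, round $y\in[0,\Phi]$ at state $s$ as follows. Descend from level $0$ along a fixed nested chain of dyadic intervals containing $y$. At an interval $[l,u]$ of level less than $L$, continue with probability one if $l<k(u-l)$. Otherwise continue with probability

$$
\min\Big\{1,\ \big(k[V(s,u)-V(s,l)]/H-1\big)_+\Big\}.
$$

Always stop at level $L$. On stopping, round $y$ without bias to an endpoint $\hat f$. The distribution of $\hat f$ is continuous in $\ell$.

The total increase of $V(s,\cdot)$ is at most $2H$. So on each level at most $k+2k$ intervals have a positive probability of continuing. Hence $\hat f$ lies in a set $\mathcal G_s$ of at most $3kL+2$ points: $0$, $\Phi$, and the midpoints of those intervals.

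If the rule stops before level $L$, then $V(s,u)-V(s,l)\le2H/k$ and $u-l\le y/k$. At level $L$, we have $u-l\le1/k^2$. With $d$ as in Lemma 3, in both cases $d\le y/k$ and

$$
\mathbb E\big[V(s,\hat f)(\hat f-y)\mid l,u\big]=\frac{(y-l)(u-y)}{u-l}\,[V(s,u)-V(s,l)]\le\frac{2Hd}k+\frac H{k^2}. \tag{5}
$$

**Part 2: the fixed point.** For $g\in\mathcal G$ and an action $a$, define the affine function

$$
q_{s,g,a}(F)=\mathbb E\big[Fr+\beta\,\ell_{s',\hat f}(\gamma F+i(s'))\mid s,a\big],
$$

where $\hat f$ is the rounding of $\min\{\Phi,\gamma g+i(s')\}$ at $s'$. It depends continuously on $\ell$. It satisfies the first bound in (4) by (1), and the second because $\beta(2-\beta)\le1$.

Map $\ell$ to the set of families $\ell'$ in which each $\ell'_{s,f}$ is a mixture of those $q_{s,g,a}$ that are largest at $F=f$. Each such $\ell'$ lies in $\mathcal K$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which we now call $\ell$.

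Let $\kappa(s,f)=\ell_{s,f}(f)$. For every action, $\kappa(s,f)\ge q_{s,f,a}(f)$. Write $\gamma f+i(s')=y+c$, where $y$ is the capped value and $c$ is the overflow. Then

$$
\ell_{s',\hat f}(y+c)=\kappa(s',\hat f)-V(s',\hat f)(\hat f-y)+V(s',\hat f)\,c.
$$

By (5), for every action $a$,

$$
\kappa(s,f)\ge\mathbb E\Big[fr+\beta\kappa(s',\hat f)-\frac{2Hd}k-\frac H{k^2}-Hc\ \Big|\ s,a\Big]. \tag{6}
$$

**Part 3: comparison with the optimum.** Run $\pi^*$, and alongside it run the rounded trace defined by Part 1. This policy ignores the rounding, so $M_t$ has mean zero given the whole trajectory. By (3), the long-run average of $\hat F_tR_{t+1}$ is at least $J^*-\operatorname{avg}(C)$. Lemmas 2 and 3 give

$$
\operatorname{avg}(d)\le\min\{2L,H/k\},\qquad\operatorname{avg}(C)\le H\operatorname{avg}(c)\le H/k^2.
$$

Averaging (6) along $(s_t,\hat F_t)$ yields

$$
(1-\beta)\max\kappa\ge J^*-\frac{2H}k\min\Big\{2L,\frac Hk\Big\}-\frac{3H}{k^2}. \tag{7}
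$$

Moreover, $\max\kappa-\min\kappa$ is bounded independently of $\beta$. To see why, note that $(1-\beta)|\kappa|\le H+H\Phi$. So (6) implies $\kappa(s,f)\ge\mathbb E\kappa(s',\hat f)-K_0$ for every action, with $K_0$ independent of $\beta$. Walking to any other state costs at most $K_0D$. Within a state, $\kappa$ varies by at most $H\Phi$, by (4).

**Part 4: the controller.** In state $s$, the memory is a point $f\in\mathcal G_s$, initially $0$. The controller draws $(g,a)$ from the mixture that represents $\ell_{s,f}$, and takes action $a$. On seeing $s'$, it sets its memory to the rounding of $\min\{\Phi,\gamma g+i(s')\}$ at $s'$. It need not store $g$, which can be drawn conditionally on $a$ during the update. After relabeling each $\mathcal G_s$, this is a controller with $3kL+2$ states.

Let $f_t$ be its memory, and let $\Lambda_t=\ell_{s_t,f_t}(F_t)$, evaluated at the true trace. The fixed-point property is an identity of affine functions, so

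$$
\mathbb E\Lambda_t=\mathbb E[F_tR_{t+1}+\beta\Lambda_{t+1}].
$$

By Lemma 1(b), $\mathbb E\Lambda_t$ is bounded in $t$ and is at least $\min\kappa-H\Phi-6H^2$. The controller therefore has

$$
J\ge(1-\beta)(\min\kappa-H\Phi-6H^2).
$$

By Part 3, for $\beta$ close enough to one this is at least the right side of (7), less $H/k^2$.

Take the largest $k$ with $3kL+2\le m$. Then $k=\Omega(m/\log(Hm))$, which gives the bound. If no such $k$ exists, then $m=O(\log H)$ and the trivial bound $2H$ suffices. ∎

### 5.2 Regret bound

Suppose now that the agent knows its task, the bounds $H$ and $D$, and a time budget $T\ge2$, but does not know the dynamics. It learns from a single trajectory. Its regret against all history-dependent policies is

$$
\operatorname{Reg}(T)=TJ^*-\mathbb E\sum_{t<T}i_tG_t.
$$

By Lemma 1(c), its behavior after time $T$ affects this only by $O(H^2)$.

**Theorem 5.** *There is an algorithm, running in time polynomial in $S,A,H,D$ and $T$, such that for every RL task*

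$$
\operatorname{Reg}(T)=\tilde O\Big(H\sqrt{(H+D)SAT}+H(H+D)S^2A\Big).
$$

*Conversely, there is an absolute constant $K_1$ such that, if $S,A,H\ge K_1$, $D\ge K_1\log S$ and $T\ge K_1(H+D)SA$, then every algorithm has regret $\Omega(H\sqrt{(H+D)SAT})$ on some instance with at most $S$ states.*

The proofs are in Appendices B and C. For $H=1$ we recover the optimal average-reward rate $\sqrt{DSAT}$ (Jaksch et al., 2010; Zhang and Ji, 2019; Boone and Zhang, 2024). A constant discount only multiplies that rate by $H$. The statistical price of general discounts and interest is therefore to replace $D$ by $D+H$.

The number of trace values enters the bound only through a logarithm. This is because the task is separate from the dynamics, so one observed transition is informative about every value of the trace. Reward machines allow similar sharing (Bourel et al., 2023).

## 6 Discussion and conclusion

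Transition-based discounting does escape the classical equivalence with average reward, but only on the original state space. Adding the followon trace to the state restores it. Our contributions are 1) hardness of control over stationary policies; 2) an optimality equation and an approximation scheme over all policies; 3) the worst-case trade-off between memory and performance; and 4) the minimax regret for large $T$.

Some questions remain. The last two results are tight only up to logarithmic factors. The controller in Theorem 4 comes from a fixed-point theorem, and we do not know how to compute one of that size efficiently. Finally, A2 excludes undiscounted tasks in which some policies never terminate.

## References

Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. *Stochastic Models*.

Audibert, J.-Y., Munos, R. and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*.

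Azar, M. G., Osband, I. and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.

Boone, V. and Zhang, Z. (2024). Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*.

Bourel, H., Jonsson, A., Maillard, O.-A. and Talebi, M. S. (2023). Exploration in reward machines with low regret. *AISTATS*.

Fruit, R., Pirotta, M., Lazaric, A. and Ortner, R. (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*.

Hong, K. and Tewari, A. (2025). A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997.

Imani, E., Graves, E. and White, M. (2018). An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*.

Jaksch, T., Ortner, R. and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.

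Lovejoy, W. S. (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*.

Marcet, A. and Marimon, R. (2019). Recursive contracts. *Econometrica*.

Morris, R. (1978). Counting large numbers of events in small registers. *Communications of the ACM*.

Naik, A., Shariff, R., Yasui, N., Yao, H. and Sutton, R. S. (2019). Discounted reinforcement learning is not an optimization problem. arXiv:1910.02140.

Pineau, J., Gordon, G. and Thrun, S. (2003). Point-based value iteration: an anytime algorithm for POMDPs. *IJCAI*.

Piribauer, J. and Baier, C. (2019). Partial and conditional expectations in Markov decision processes with integer weights. *FoSSaCS*.

Pitis, S. (2023). Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. *NeurIPS*.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

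Singh, S., Jaakkola, T. and Jordan, M. I. (1994). Learning without state-estimation in partially observable Markovian decision processes. *ICML*.

Sutton, R. S. and Barto, A. G. (2018). *Reinforcement Learning: An Introduction*, second edition. MIT Press.

Sutton, R. S., Mahmood, A. R. and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*.

White, M. (2017). Unifying task specification in reinforcement learning. *ICML*.

Zamir, G., Zurek, M. and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. Preprint.

Zhang, S., Boehmer, W. and Whiteson, S. (2019). Generalized off-policy actor-critic. *NeurIPS*.

Zhang, Z. and Ji, X. (2019). Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*.

Zhang, Z., Ji, X. and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.

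## A Proof of the lower bound in Theorem 4

We build a task that pays the agent for estimating its own trace.

**The task.** Let $N=\lfloor H/3\rfloor\ge2$, $\gamma_0=1-1/N$ and $\mathcal U=\{0,1/K,\dots,1\}$, where $K$ is large in terms of $m$ and $N$. Unless stated otherwise, rewards and interests are $0$ and discounts are $1$. Actions matter only in a hub state, where the agent chooses $u\in\mathcal U$.

- With probability $\gamma_0$, it moves with discount $\gamma_0$ to a state whose interest is uniform on $\mathcal U$, and then returns to the hub.
- With probability $1/N$, it enters a corridor of $3N$ states that belongs to $u$. The transitions out of the first $N$ states pay $u$, and the last of them has discount $0$. The next $N$ states have interest $1$. The transitions out of the final $N$ states pay $1-u^2/2$, and the last of them returns to the hub with discount $0$.

A1 holds, and A2 holds with horizon $3N\le H$. Between hub visits the trace evolves as $F'=\Gamma F+X$. With probability $1/N$ there is a *reset*, $(\Gamma,X)=(0,0)$. Otherwise $\Gamma=\gamma_0$ and $X$ is uniform on $\mathcal U$. So $F\in[0,N]$. Neither this process nor the times between hub visits, whose mean is at most $5$, depend on the policy.

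The sum of $F_tR_{t+1}$ over a corridor is

$$
NFu+N^2(1-u^2/2)=N^2+F^2/2-(F-Nu)^2/2.
$$

A policy that knows $F$ can ensure $(F-Nu)^2\le N^2/K^2$.

**Reduction to a one-step error.** Fix an $m$-state controller. The pair $(n,F)$ of memory and trace at hub visits is a Feller chain on a compact space. Its averaged distributions therefore have a stationary limit point, under which we take all expectations below. Since $J$ is a limit inferior, this gives an upper bound on $J$.

Let $\mu=\mathbb E[F\mid n]$, which takes at most $m$ values, and let $\mu'$ be its value at the next visit. Define

$$
\mathcal V=\mathbb E(F-\mu)^2,\qquad Y=\Gamma\mu+X,\qquad q=\mathbb E(Y-\mu')^2.
$$

The controller has $\mathbb E(F-Nu)^2\ge\mathcal V$, so $J^*-J\ge(\mathcal V-N^2/K^2)/(10N)$.

Given $n$, the variable $F-\mu$ has mean zero and is independent of $(\Gamma,X,\mu')$. As $F'-\mu'=\Gamma(F-\mu)+(Y-\mu')$, stationarity gives $\mathcal V=\gamma_0^3\mathcal V+q$. Thus $\mathcal V\ge Nq/3$. Since $K$ is large, it suffices to prove

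$$
q=\Omega\big(\min\{N/m,\ N^2/m^2\}\big).
$$

We use the bound $\mathbb E\mu=\mathbb EF=\gamma_0/(2(1-\gamma_0^2))\ge N/6$, and the identity $\mathbb E\varphi(\mu')=\mathbb E\varphi(\mu)$ for two choices of $\varphi$.

**Case 1: $m\le N/144$.** This case reflects the inaccuracy of clocks with few states (compare Aldous and Shepp, 1987). List the values of $\mu$ as $y_1\le\dots\le y_m$, and put $y_0=0$. Define $\varphi(y_j)=\sum_{l\le j}(y_l-y_{l-1})^2$. On these values,

$$
y^2/m\le\varphi(y)\le y^2,\qquad\varphi(y')-\varphi(y)\le(y'-y)_+^2.
$$

Without a reset, $Y\le\mu+1$, so $\varphi(\mu')-\varphi(\mu)\le2(\mu'-Y)^2+2$. With a reset, $Y=0$, so this difference is at most $(\mu'-Y)^2-\mu^2/m$. Resets are independent of $\mu$. Taking expectations gives $0\le2q+2-N/(36m)$, and so $q\ge N/(144m)$.

**Case 2: $m\ge N$.** Call $y$ *sparse* if $[y-2,y+2]$ contains at most $m_0=48m/N$ values of $\mu$. The other points have total length at most $4m/m_0=N/12$. Let $\varphi(y)$ be the length of the set of sparse points in $[0,y]$. This function is $1$-Lipschitz, and $\mathbb E\varphi(\mu)\ge N/12$.

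Let $\mathcal E$ be the event that $[\mu,\mu+1]$ contains a sparse point. The difference $\varphi(Y)-\varphi(\mu)$ is at most $\mathbf 1_{\mathcal E}$ without a reset, and equals $-\varphi(\mu)$ with one. Hence

$$
0=\mathbb E[\varphi(\mu')-\varphi(\mu)]\le\sqrt q+\mathbb P(\mathcal E)-1/12.
$$

If $\sqrt q\ge1/24$, we are done. Otherwise $\mathbb P(\mathcal E)\ge1/24$.

Given $\mu$, on $\mathcal E$ and without a reset, $Y$ is uniform on $\gamma_0\mu+\mathcal U$. This grid spans a unit interval inside $[\mu-1,\mu+1]$, which contains at most $m_0$ values of $\mu$. Let $\delta=1/(8(m_0+1))$. The points of this unit interval within $\delta$ of any value form at most $m_0+2$ intervals, of total length at most $1/4$. For large $K$, it follows that $|Y-\mu'|\ge\delta$ with conditional probability at least $1/2$. Therefore $q\ge\delta^2/96=\Omega(N^2/m^2)$.

For $N/144<m<N$, regard the controller as having $N$ states and apply Case 2. ∎

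## B Proof of the upper bound in Theorem 5

The proof builds on variance-aware optimism (Azar et al., 2017), monotone bonuses (Zhang et al., 2021), and discounted approximation with span truncation (Fruit et al., 2018; Hong and Tewari, 2025; Zamir et al., 2026). The span of a function is its maximum minus its minimum.

**A finite model.** Let $\Phi=H'\lceil\log_2(4H'T)\rceil$ and $\Delta=1/(2\Phi T)$. Let $\tilde F_t$ follow the trace recursion, but on every step cap it at $\Phi$ and round it down to a multiple of $\Delta$.

This update is monotone. So $\tilde F_t$ is at least the value obtained by restarting from zero $\Phi$ steps earlier, and the cap does not affect that restarted process. By Lemma 1(b),

$$
\tilde F_t\le F_t,\qquad\mathbb E[F_t-\tilde F_t]\le2H'2^{-\Phi/H'}+\Phi\Delta\le1/T. \tag{8}
$$

Consider the finite MDP with states $x=(s,f)$ and rewards $\tilde R=fr$, where $f$ is the value of $\tilde F$. Let $W^*$ be its optimal value function for the discount $\beta=1-1/T$.

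The process $\tilde F$ started at $f$ lies between $\tilde F$ started at $0$ and the exact trace started at $f$. Together with (8), which also holds from the initial value $0$, this gives $|W^*(s,f)-W_\beta(s,0)|\le1+H\Phi$. Summing (2) with weights $\beta^t$ gives $|W_\beta(s,0)-TJ^*|\le4HD+6H^2$. Hence

$$
|W^*-TJ^*|\le B/2,\qquad\text{where } B=2(4HD+6H^2+H\Phi+1). \tag{9}
$$

**The algorithm.** Let $L$ be a sufficiently large constant times $\log(SAHT)$, and let

$$
\eta=\min\Big\{\frac1{64B},\ L\sqrt{\frac{SA}{B\Phi T}}\Big\}.
$$

Start a new epoch whenever the visit count of some pair $(s,a)$ reaches a power of two. There are at most $K=O(SA\log T)$ epochs. At the start of an epoch, let $n$ be the count of $(s,a)$ and $\hat P$ its empirical next-state distribution, with mean $\hat{\mathbb E}$ and variance $\widehat{\operatorname{Var}}$. For unvisited pairs, take $n=1$ and any $\hat P$. These statistics are shared by all values of $f$.

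Given $(x,a)$, the next extended state $x'$ is a known function of $s'$. For $W$ of span at most $B$, the function $Z_W(s')=\tilde R+\beta W(x')$ has span at most $2B$. Define

$$
Q_W(x,a)=\hat{\mathbb E}Z_W+\eta\widehat{\operatorname{Var}}Z_W+\frac L{\eta n},
$$

$$
(\mathcal TW)(x)=\min\Big\{\max_aQ_W(x,a),\ B+\min_y\max_aQ_W(y,a)\Big\}.
$$

The derivative of $Q_W$ with respect to $Z_W(s')$ is $\hat P(s')(1+2\eta(Z_W(s')-\hat{\mathbb E}Z_W))\ge0$. So $\mathcal T$ is monotone on the convex set of functions of span at most $B$, which it preserves. Also $\mathcal T(W+c)=\mathcal TW+\beta c$ for constants $c$. It is therefore a $\beta$-contraction in the maximum norm.

The algorithm iterates $\mathcal T$ from the constant $T\Phi$ until $\|\mathcal TW-W\|_\infty\le1/T$, which takes polynomial time. It acts greedily with respect to $Q_W$ for the rest of the epoch.

**Concentration.** For $n$ independent samples in an interval of length $b$, the empirical Bernstein inequality bounds the error of their mean by $\sqrt{2L\widehat{\operatorname{Var}}/n}+3bL/n$, with probability at least $1-3e^{-L}$ (Audibert et al., 2009, Theorem 1). Apply it to $Z^*=Z_{W^*}$, and apply the ordinary Bernstein inequality to each true transition probability $P(s')$. By a union bound, with probability at least $1-1/T$, for all $x,a,s'$ and $n\le T$,

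$$
|\hat{\mathbb E}Z^*-\mathbb EZ^*|\le\eta\widehat{\operatorname{Var}}Z^*+\frac L{\eta n},\qquad|\hat P(s')-P(s')|\le\sqrt{\frac{2P(s')L}n}+\frac Ln. \tag{10}
$$

Call a step *good* if (10) holds for all the statistics of its epoch. On a good step, the first inequality gives $\mathcal TW^*\ge W^*$. Since the iteration starts above $W^*$, monotonicity gives $U:=W-W^*\ge0$.

The second inequality implies that, for every function $z(s')$ of span at most $2B$,

$$
|\hat{\mathbb E}z-\mathbb Ez|\le\frac{\operatorname{Var}z}{16B}+\frac{10BSL}n,\qquad\widehat{\operatorname{Var}}z\le2\operatorname{Var}z+\frac{8B^2SL}n. \tag{11}
$$

For the first bound, center $z$ at $\mathbb Ez$ and use Cauchy–Schwarz to get $\sqrt{2SL\operatorname{Var}z/n}+2BSL/n$. For the second, use $\hat P\le2P+2L/n$.

**One step.** Let $\mathbb E_t$ and $\operatorname{Var}_t$ condition on the past and $a_t$, and let $n_t$ be the count in use for $(s_t,a_t)$. Throughout, $W$ and $U$ are those of the epoch containing $t$. Define

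$$
e_t=6\eta\operatorname{Var}_tZ^*+\frac{\operatorname{Var}_tU(x_{t+1})}{8B}+\frac{2L/\eta+11BSL}{n_t}+\frac1T+4B\,\mathbf 1\{t\text{ is not good}\}.
$$

On a good step, substitute $Z_W=Z^*+\beta U(x')$ into $W(x_t)\le Q_W(x_t,a_t)+1/T$. Using (10), (11) and $\eta\le1/(64B)$, we obtain $W(x_t)\le\mathbb E_tZ_W+e_t$. Combining this with (9), $U\ge0$ and $W^*(x_t)\ge\mathbb E_tZ^*$ gives

$$
J^*-\mathbb E_t\tilde R_{t+1}\le\mathbb E_tW(x_{t+1})-W(x_t)+B/T+e_t, \tag{12}
$$

$$
U(x_t)\le\mathbb E_tU(x_{t+1})+e_t. \tag{13}
$$

On the other steps, (12) and (13) hold because $e_t\ge4B$. Summing (12) within epochs, and using (8) and Lemma 1(c),

$$
\operatorname{Reg}(T)\le\mathbb E\sum_{t<T}e_t+O(BK). \tag{14}
$$

**The variances.** If $u$ takes values in $[0,b]$ and $u(x_t)\le\mathbb E_tu(x_{t+1})+e$ with $e\ge0$, then

$$
\operatorname{Var}_tu(x_{t+1})\le\mathbb E_t[u(x_{t+1})^2]-u(x_t)^2+2be.
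$$

Apply this first to $u=U-\min U$, with $b=2B$ and (13). Summing within epochs,

$$
\mathbb E\sum_{t<T}\operatorname{Var}_tU(x_{t+1})\le4B^2K+4B\,\mathbb E\sum_{t<T}e_t.
$$

Next apply it to $u=\max W^*-W^*$, with $b=B$. We may take $e=2\Phi$, because $W^*(x_t)\ge\mathbb E_tZ^*$ and both $|\tilde R|$ and $(1-\beta)|W^*|$ are at most $\Phi$. Since $\operatorname{Var}_tZ^*\le2\Phi^2+2\operatorname{Var}_tW^*(x_{t+1})$,

$$
\mathbb E\sum_{t<T}\operatorname{Var}_tZ^*\le10B\Phi T+2B^2.
$$

The epoch rule gives $\sum_t1/n_t=O(SA\log T)$. Substitute these three bounds into the definition of $e_t$. The right side then contains $\frac12\mathbb E\sum_te_t$, which we move to the left:

$$
\mathbb E\sum_{t<T}e_t=O\big(\eta B\Phi T+SAL^2/\eta+BS^2AL^2\big)=O\big(L\sqrt{B\Phi SAT}+BS^2AL^2\big).
$$

As $\Phi=\tilde O(H)$ and $B=\tilde O(H(H+D))$, the result follows from (14). ∎

## C Proof of the lower bound in Theorem 5

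**Case 1: $D\ge H$.** Jaksch et al. (2010, Theorem 5) show that, for $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every algorithm has average-reward regret at least $0.015\sqrt{DSAT}$ on some MDP of diameter at most $D$. The MDPs in their construction share one reward function, with values in $\{0,1\}$.

Give these MDPs unit interest and the constant discount $1-1/H$. Then $F_t\le H$, and $J^*$ is $H$ times the optimal average reward. By Lemma 1(c), $\operatorname{Reg}(T)\ge0.015H\sqrt{DSAT}-6H^2$.

**Case 2: $H>D$.** Arrange $\lfloor S/2\rfloor$ sites in a balanced binary tree, each with two twin states. All rewards and interests are $1$. Four actions move to the parent, to either child or to the twin, with discount $0$. The diameter is $O(\log S)$.

Each remaining pair of a site and an action is an *arm*, giving $K=\lfloor S/2\rfloor(A-4)\ge4000$ arms. An arm switches to the twin with discount $0$, with probability $p=2/H\le1/2$. Otherwise it stays in place with discount $1$. For one special arm, the switching probability is $(1-\delta)p$, where

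$$
\delta=\frac1{8000}\sqrt{HK/T}\le\frac12.
$$

A2 holds, and always playing the special arm shows that $J^*\ge(1+\delta)/p$.

Let $I_t$ indicate a play of the special arm, and let $N=\sum_{t<T}I_t$. The trace recursion gives $\sum_{t<T}(1-\gamma_{t+1})F_t\le T$. Also $\mathbb E_t[1-\gamma_{t+1}]\ge p(1-\delta I_t)$. By Cauchy–Schwarz and Lemma 1(b),

$$
\mathbb E\sum_{t<T}F_t\le\frac Tp+\delta\,\mathbb E\sum_{t<T}F_tI_t\le\frac Tp+11\delta H\sqrt{T\,\mathbb EN}. \tag{15}
$$

In the MDP with no special arm, some arm is played at most $T/K$ times in expectation. Make that arm special. The relative entropy between the two distributions over the first $T$ steps is at most $4\delta^2pT/K$. By Pinsker's inequality, their total variation distance is at most $1/4000$. Hence $\mathbb EN\le T/2000$, and the last term of (15) is at most $\delta HT/4$. By Lemma 1(c),

$$
\operatorname{Reg}(T)\ge\frac{\delta HT}2-\frac{\delta HT}4-6H^2=\Omega\big(H\sqrt{HSAT}\big).
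$$

In both cases the term $6H^2$ is absorbed when $K_1$ is large enough. ∎
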